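# INTEGER PACKINGS ARE HARD TO FIND IN CLUTTERS WITH THE MAX-FLOW MIN-CUT PROPERTY

Claude

*Autonomous unpublished manuscript*

Grötschel, Lovász and Schrijver showed that an optimum fractional packing in an ideal clutter can be computed from a subroutine for minimum weight members or covers. We ask whether the same holds for integer packings, when the max-flow min-cut property guarantees their existence. It does not, even if the blocker has the property too. Finding two disjoint members may take exponentially many calls of such subroutines, and is NP-hard when the minimal covers are listed. For clutters given by such a list, recognizing the property is $\Pi_2^p$-complete. The same construction shows that every clutter with the packing property is a minor of an ideal minimally non-packing clutter, and that there are doubly exponentially many of the latter. The question for half-integer packings remains open.

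## 0. Introduction

Many min-max theorems have the following form. A family of subsets of a finite set is given, together with integer capacities on the elements. Then the largest number of members that fit within the capacities equals the least capacity of a set meeting all members. A family for which this holds for all capacities is said to have the *max-flow min-cut (MFMC) property*. The paths between two vertices of a graph, the branchings of a digraph, and its directed cuts are examples. For each of these a polynomial algorithm to find the packing is known, but the algorithms have little in common.

Grötschel, Lovász and Schrijver [1981] gave a uniform treatment of the fractional versions of these problems. By their Theorems (3.10) and (4.1), if one can find minimum weight members, then one can find minimum weight covers, and optimum fractional packings of both members and covers. For the anti-blocking analogue, the colouring of perfect graphs, they obtained integer solutions as well. In the blocking case they remarked, in their Chapter 4, that they could not derive a general algorithm for integer or half-integer solutions.

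This raises the question whether their equivalence has an integer version at all. We know of no later work on it. The fractional theorem has been made combinatorial (Matsuoka [2007]), and integer solutions can be found when the members are listed explicitly (cf. Orlin [1982]). The usual hardness results for packing, such as that of Bérczi and Schwarcz [2021] for common bases of two matroids, concern families for which the min-max relation fails. They do not exclude a general algorithm for the families where it holds.

The purpose of this paper is to show that there is no such algorithm. All results come from one construction, which joins two clutters on the same ground set into a third. The new clutter has the MFMC property exactly when the old ones have it and some member of the first is disjoint from some member of the second. Thus the min-max relation, for all capacities at once, can be made to depend on an arbitrary satisfiability problem.

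Chapter 1 states the problem precisely, and Chapter 2 analyses the construction. In Chapter 3 we show that $2^{\Omega(n)}$ calls of the optimization subroutines may be needed to find two disjoint members of an MFMC clutter on $n$ elements. This bound uses no complexity hypothesis. In Chapter 4 the clutter is given by the list of its minimal covers. Finding two disjoint members is then NP-hard, and recognizing the MFMC property is $\Pi_2^p$-complete. When the members are listed instead, recognition is co-NP-complete (Ding, Feng and Zang [2008]).

Chapter 5 concerns the ideal minimally non-packing clutters, the minimal obstructions to integer packing among clutters for which the fractional theorem holds. Infinite classes were found by Cornuéjols, Guenin and Margot [2000] and by Abdi, Cornuéjols and Superdock [2021]. Over seven hundred small ones were found by Abdi, Cornuéjols, Guričanová and Lee [2020]. We show that *every* clutter with the packing property is a minor of one of these obstructions, and that their number is doubly exponential. We also show that failure to pack has no short certificate in the oracle model, in contrast to failure to be ideal (Lehman [1990], Seymour [1990]).

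## 1. Integer packings: formulation of the problem

A *clutter* $\mathcal E$ on a finite set $V$ is a family of subsets of $V$, its *members*, none containing another. We assume that there is a member and that no member is empty. A *cover* is a set meeting every member. The minimal covers form the *blocker* $B(\mathcal E)$, and $B(B(\mathcal E))=\mathcal E$ (Edmonds and Fulkerson [1970]).

Let $w:V\to\mathbf Z_+\cup\{\infty\}$. A *$w$-packing* is a list of members, repetitions allowed, which uses each element $v$ at most $w(v)$ times. We write

- $\nu(\mathcal E,w)$ for the largest length of a $w$-packing;
- $\tau(\mathcal E,w)$ for the least weight of a cover;
- $\mu(\mathcal E,w)=\tau(B(\mathcal E),w)$ for the least weight of a member.

Clearly $\nu\le\tau$. We omit $w$ when $w\equiv1$.

The clutter has the *MFMC property* if $\nu(\mathcal E,w)=\tau(\mathcal E,w)$ for all $w$; it suffices to require this for finite $w$. It is *ideal* if for every finite $w$ there is an integer $N\ge1$ with $\nu(\mathcal E,Nw)=N\tau(\mathcal E,w)$. These are the $\mathbf Z_+$- and $\mathbf Q_+$-MFMC-properties of Grötschel, Lovász and Schrijver, except that they interchange the roles of $\mathcal E$ and $B(\mathcal E)$. In our examples for the packing problem both clutters have the property, so the convention does not matter.

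*Deleting* an element means discarding the members containing it. *Contracting* it means removing it from all members and keeping the minimal sets. These operations correspond to the weights $0$ and $\infty$, and their results are the *minors*. The clutter *packs* if $\nu(\mathcal E)=\tau(\mathcal E)$. It has the *packing property* if all its minors pack, that is, if $\nu=\tau$ for all $w\in\{0,1,\infty\}^V$. By a theorem of Lehman [1990], the packing property implies that the clutter is ideal (cf. Cornuéjols, Guenin and Margot [2000]).

We consider the following problem.

(1) *Integer packing problem:* given a clutter $\mathcal E$ known to have the MFMC property, and $w\in\mathbf Z_+^V$, find a $w$-packing of length $\tau(\mathcal E,w)$, specified by its distinct members and their multiplicities.

**Examples.** The edge sets of the $s$–$t$-paths in a graph form an MFMC clutter, and so does their blocker (Ford and Fulkerson [1956], Fulkerson [1968]). Here (1) is the maximum flow problem.

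If the members of $\mathcal E$ are listed, then (1) is also easy. The value $\nu(\mathcal E,w)$ is that of a linear program of polynomial size. Go through the list once, and for each member $E$ find by binary search the largest $\lambda$ with $\nu(\mathcal E,w-\lambda\chi_E)=\nu(\mathcal E,w)-\lambda$. Take $\lambda$ copies of $E$ and replace $w$ by $w-\lambda\chi_E$. No later maximum packing can use $E$, so at the end $\nu=0$.

Thus the difficulty of (1) lies in clutters with exponentially many members. We shall only need the case $w\equiv1$, $\tau=2$.

## 2. The coupling of two clutters

Take 0–1 variables $x_1,\dots,x_m$, $y_0,\dots,y_m$ and $z_1,\dots,z_r$, where $m\ge1$ and $r\ge0$. The variables $z_h$ are needed only in Theorem (4.2), and the reader may take $r=0$ at first.

Each variable $u$ gives two elements $u$ and $\bar u$, its *literals*. We identify a 0–1 vector with the set of literals it makes true, so any set of vectors is a clutter. Such clutters are the *cuboids* of Abdi, Cornuéjols and Pashkovich [2018]. Write $y_j^1=y_j$ and $y_j^0=\bar y_j$.

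Let $X=\{x_1,\dots,x_m\}$, let $Z$ be the set of all $z$-literals, and let $Z(z)$ be the set of those made true by $z\in\{0,1\}^r$. Let $\mathcal A_0,\mathcal A_1$ be clutters on $X\cup Z$ such that

(1) no member contains both $z_h$ and $\bar z_h$, and for every $z$ the set $X\cup Z(z)$ contains a member of $\mathcal A_0$ and a member of $\mathcal A_1$.

For $r=0$ this is no restriction.

A vector $y\in\{0,1\}^{m+1}$ *changes at* $i$ if $y_{i-1}\ne y_i$, and it is *crossing* if $y_0\ne y_m$. The two *constant* vectors are denoted by $\mathbf 0$ and $\mathbf 1$. The *coupling* $\mathcal E=\mathcal A_0*\mathcal A_1$ consists of the vectors $(x,y,z)$ for which one of the following holds:

(2) $y$ is crossing, and $x_i=0$ whenever $y$ changes at $i$;

(3) $y$ is constant with value $\varepsilon$, and $(x,z)$ contains a member of $\mathcal A_\varepsilon$.

Complementing $y$ interchanges the roles of $\mathcal A_0$ and $\mathcal A_1$; this is what "by symmetry" will mean.

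If $r=0$, then $\mathcal E$ has $4m+2$ elements and $\mathcal A_0$ is a minor of $\mathcal E$: delete the elements $y_j$ and contract all $\bar y_j$ and $\bar x_i$. For $m=1$ and $r=0$ the coupling is the clutter $Q_6$ of Seymour [1977].

The idea is as follows. Two complementary crossing vectors change at the same place $i$, so they need $\bar x_i$ twice. With unit capacities they are therefore useless, and one must find disjoint members of $\mathcal A_0$ and $\mathcal A_1$. Other capacities may spoil such a pair by taking away some $x_i$. But $\{x_i,\bar x_i\}$ is a cover, so $\bar x_i$ must then have more capacity, and crossing vectors can take over.

We begin with the covers. For $j\le l$ put $I(j,l)=\{\bar x_i: j<i\le l\}$.

**(2.1) Lemma.** *A set is a cover of $\mathcal E$ if and only if it contains one of the following sets, where $\varepsilon\in\{0,1\}$:*

(i) *$\{u,\bar u\}$, for a variable $u$;*

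(ii) *$\{y_j^{\varepsilon},y_l^{1-\varepsilon}\}\cup I(j,l)$, where $j<l$;*

(iii) *$\{y_j^{1-\varepsilon},y_l^{1-\varepsilon}\}\cup I(0,j)\cup I(l,m)\cup R$, where $j,l$ are arbitrary and $R$ is either a singleton $\{y_h^\varepsilon\}$ or a minimal cover of $\mathcal A_\varepsilon$.*

**Proof.** In no member does $y$ change at an $i$ with $x_i=1$. Hence the sets (ii) are covers, as are the sets (i). A member avoiding a set (iii) would have $y_0=y_j=\varepsilon=y_l=y_m$. It would then satisfy (3), and so meet $R$.

Conversely, let $K$ contain none of these sets. We construct a member avoiding $K$. Avoiding $K$ prescribes values for some variables, consistently by (i). Divide $0,\dots,m$ into intervals by joining $i-1$ to $i$ when $\bar x_i\in K$. By (ii), no interval has two different prescribed $y$-values.

If there is only one interval, take $x=\mathbf 1$, a suitable constant $y$ and a suitable $z$. This is a member by (1).

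Otherwise let $x_i=1$ exactly when $\bar x_i\in K$, and choose $y$ constant on each interval. We can make $y$ crossing unless the first and last intervals are prescribed the same value $\varepsilon$. In that case, by (iii), $K$ contains no $y_h^\varepsilon$ and misses some $A\in\mathcal A_\varepsilon$. Then take $y$ constant with value $\varepsilon$, make the literals of $A$ true, and choose the other variables so as to avoid $K$. ∎

To *splice* two vectors $y,y'$ at $i$, where $1\le i\le m$, is to exchange their coordinates $i,\dots,m$. This preserves $y+y'$, and it preserves the total number of changes at every place other than $i$.

**(2.2) Lemma.** *Let $y_0=y_m=0$ and $y'_0=y'_m=1$. Then every splice gives two crossing vectors. Unless $y=\mathbf 0$ and $y'=\mathbf 1$, some splice does not increase the number of changes at any place.*

**Proof.** The first assertion is clear. If $y_i=y'_i$ for some $i$, splice at $i$. Otherwise $y'=\mathbf 1-y$, and we splice at a place where $y$ changes. ∎

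We construct packings in two steps, choosing the $y$-coordinates first. Fix $w$ and an integer $k$ with $1\le k\le\tau(\mathcal E,w)$. A *scheme* is a list of $k$ vectors $y$, called *rows*, such that

- each row is crossing or constant;
- each $y$-literal $u$ is true in at most $w(u)$ rows;
- the number $d_i$ of rows changing at $i$ is at most $w(\bar x_i)$.

**(2.3) Lemma.** *There is a scheme of one of the following two types:*

(A) *for some $\varepsilon$, all constant rows have value $\varepsilon$, and their number is at most $\tau(\mathcal A_\varepsilon,w)$;*

(B) *both $\mathbf 0$ and $\mathbf 1$ occur as rows, and $d_i\ge w(\bar x_i)-1$ for every $i$.*

*If $k$ and all weights are finite and even, then the scheme can be chosen with all $d_i$ even.*

**Proof.** First we lower the weights of the $y$-literals, keeping $\tau(\mathcal E,w)\ge k$, until $w(y_j)+w(\bar y_j)=k$ for every $j$. To see that this is possible, reduce those exceeding $k$ to $k$. Suppose that still $w(y_j)+w(\bar y_j)>k$ and that neither weight can be lowered by $1$. Then there are covers $K\ni y_j$ and $K'\ni\bar y_j$ of weight $k$. Every member avoids $y_j$ or $\bar y_j$, so $(K-y_j)\cup(K'-\bar y_j)$ is a cover. Its weight is less than $k$, a contradiction. In the even case we do this lowering for $k/2$ and $w/2$, and then double.

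Put $\eta_j=w(y_j)$ and $e=\eta_0+\eta_m-k$. By symmetry assume $e\ge0$. The covers (ii) with $l=j+1$ give
$$|\eta_i-\eta_{i-1}|\le w(\bar x_i). \tag{4}$$
The set $\{\bar y_0,\bar y_m\}$ has weight $k-e$, so the covers (iii) with $j=0$, $l=m$, $\varepsilon=1$ give
$$\eta_h\ge e\quad(0\le h\le m),\qquad \tau(\mathcal A_1,w)\ge e. \tag{5}$$

Take $e$ rows equal to $\mathbf 1$. For the remaining rows, consider all 0–1 matrices with $k-e$ rows, column sums $\eta_j-e$, and at most $w(\bar x_i)$ changes at each $i$. By (4) and (5) there is such a matrix: put the ones at the top of each column. Choose one with as many crossing rows as possible.

Its first and last columns together contain $k-e$ ones. Hence there are as many rows with both ends $0$ as with both ends $1$. If there are none, we have type (A) by (5). Otherwise take any one row of each kind. By Lemma (2.2) and maximality, they are $\mathbf 0$ and $\mathbf 1$. Splicing them at $i$ adds two changes at $i$ and none elsewhere, so maximality also gives $d_i+2>w(\bar x_i)$. This is type (B).

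Finally, $d_i\equiv\eta_i-\eta_{i-1}\pmod 2$, which proves the last assertion. ∎

If a scheme of type (B) has $c$ constant rows, then
$$c\le k-d_i\le k-w(\bar x_i)+1\le w(x_i)+1\qquad(1\le i\le m). \tag{6}$$

**(2.4) Lemma.** *Suppose that each constant row of a scheme, with value $\varepsilon$ say, is assigned a member of $\mathcal A_\varepsilon$, and that no element $u\in X\cup Z$ lies in more than $w(u)$ of the assigned members. Then $\nu(\mathcal E,w)\ge k$.*

**Proof.** We extend the rows to members of $\mathcal E$. Put $x_i=1$ in the rows whose assigned member contains $x_i$, and $x_i=0$ in the rows changing at $i$. These are different rows, and neither capacity is exceeded. Since $w(x_i)+w(\bar x_i)\ge k$, the other values of $x_i$ can be filled in within the capacities. The same argument applies to $z_h$, using (1). ∎

Now we can prove the main theorem of this chapter. Call $A_0\in\mathcal A_0$ and $A_1\in\mathcal A_1$ *separated* if $A_0\cap A_1\cap X=\emptyset$.

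**(2.5) Theorem.** *Let $\mathcal E=\mathcal A_0*\mathcal A_1$.*

(a) *If $\mathcal A_0$ and $\mathcal A_1$ are ideal, then so is $\mathcal E$.*

(b) *Suppose that $\mathcal A_0$ and $\mathcal A_1$ have the MFMC property, and that for all $z,z'$ there are separated members $A_0\subseteq X\cup Z(z)$ and $A_1\subseteq X\cup Z(z')$. Then $\mathcal E$ has the MFMC property.*

(c) *Fix $z$. Let $w$ be $\infty$ on $Z(z)$, $0$ on the rest of $Z$, and $1$ elsewhere. Then $\tau(\mathcal E,w)=2$. Every $w$-packing of length two has the form $(x,\mathbf 0,z)$, $(\mathbf 1-x,\mathbf 1,z)$, and so yields separated members inside $X\cup Z(z)$.*

*In particular, if $r=0$, then $\mathcal E$ has the MFMC property if and only if $\mathcal A_0$ and $\mathcal A_1$ have it and some member of $\mathcal A_0$ is disjoint from some member of $\mathcal A_1$.*

**Proof.** (b) Let $w$ be finite and $k=\tau(\mathcal E,w)\ge1$, and take a scheme from Lemma (2.3). For type (A), the MFMC property of $\mathcal A_\varepsilon$ supplies the assignment required in Lemma (2.4).

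For type (B), choose a vector $z$ for each row, within the capacities of the $z$-literals. To each constant row assign a member contained in the corresponding set $X\cup Z(z)$. Do this so that one row $\mathbf 0$ and one row $\mathbf 1$ receive separated members. Then each $x_i$ is used at most $c-1$ times, and $c-1\le w(x_i)$ by (6). So Lemma (2.4) applies.

(a) Let $w$ be finite with $\tau(\mathcal E,w)\ge1$. Multiplying $w$ by a suitable even number, we may assume that $w$ and $k=\tau(\mathcal E,w)$ are even and that $\nu(\mathcal A_\varepsilon,w)=\tau(\mathcal A_\varepsilon,w)$ for both $\varepsilon$. Take a scheme with all $d_i$ even. Type (A) is treated as before. For type (B), parity gives $d_i=w(\bar x_i)$, so $c\le w(x_i)$. The preceding argument then works without separated members.

(c) By (1) and (2), the vectors $(\mathbf 1,\mathbf 0,z)$, $(\mathbf 1,\mathbf 1,z)$ and $(\mathbf 0,y,z)$, for $y$ crossing, are members. Each $x$- or $y$-literal is avoided by one of them, so $\tau(\mathcal E,w)=2$. The two members of a $w$-packing have the given $z$, and complementary $x$ and $y$. If $y$ changed at some $i$, both would have $x_i=0$. So $y$ is constant.

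The last assertion follows since $\mathcal A_0$ and $\mathcal A_1$ are minors of $\mathcal E$ when $r=0$. ∎

For the blocker no disjointness condition is needed.

**(2.6) Theorem.** *If $B(\mathcal A_0)$ and $B(\mathcal A_1)$ have the MFMC property, then so has $B(\mathcal A_0*\mathcal A_1)$.*

**Proof.** Let $w$ be finite and $\mu=\mu(\mathcal E,w)$. We must pack $\mu$ covers. Taking a cover $\{u,\bar u\}$ and subtracting it from $w$ lowers the weight of every member by exactly $1$. So we may assume that each variable $x_i$ and $z_h$ has a literal of weight $0$.

Form an undirected network on the nodes $s,t,0,\dots,m$. Its edges are the literals $\bar y_j$, joining $s$ to $j$, the literals $y_j$, joining $j$ to $t$, and the literals $\bar x_i$, joining $i-1$ to $i$. The capacities are given by $w$. Every $s$–$t$-path is a cover of type (i) or (ii).

Let $f(y)$ be the capacity of the cut determined by $\{s\}\cup\{j:y_j=1\}$. This is the weight of the true literals of $y$, plus $w(\bar x_i)$ for each change at $i$. Completing $y$ to a member as cheaply as possible shows that
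$$f(y)\ge\mu\quad\text{for crossing }y, \tag{7}$$
$$f(\mathbf 0)+\mu(\mathcal A_0,w)\ge\mu,\qquad f(\mathbf 1)+\mu(\mathcal A_1,w)\ge\mu. \tag{8}$$
We also have
$$f(y)+f(y')\ge2\mu\quad\text{if }y_0=y_m=0\text{ and }y'_0=y'_m=1. \tag{9}$$
This follows from Lemma (2.2) and (7), unless $y=\mathbf 0$ and $y'=\mathbf 1$. In that case, if some $w(\bar x_i)=0$, splice at $i$ and use (7). Otherwise $w$ vanishes on $X$ and on some $Z(z)$. Then $\mu(\mathcal A_\varepsilon,w)=0$ by (1), and (8) gives (9).

Let $M=f(y^*)$ be the minimum of $f$. If $M\ge\mu$, the max-flow min-cut theorem finishes the proof. So let $g=\mu-M>0$. By (7) and symmetry we may assume $y^*_0=y^*_m=1$.

Add two new edges, from $0$ to $t$ and from $m$ to $t$, each of capacity $g$. The cut of $y$ now has capacity $f(y)+g(y_0+y_m)$. By (7) and (9) this is at least $M+2g$, with equality for $y^*$. So there is a packing of $M+2g$ paths, and it saturates both new edges. It consists of $M$ covers, $g$ paths whose old edges form a set $\{\bar y_j\}\cup I(0,j)$, and $g$ paths whose old edges form a set $\{\bar y_l\}\cup I(l,m)$.

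The literals $y_h$ have $f(\mathbf 1)-M$ units of capacity left. No element of $X\cup Z$ has been used, so we can also pack $\mu(\mathcal A_1,w)$ minimal covers of $\mathcal A_1$. By (8) this provides at least $g$ sets $R$ as in (iii). Joining each of $g$ such sets to one path of each of the last two kinds, we obtain $g$ more covers. The total is $M+g=\mu$. ∎

## 3. Non-equivalence of optimization and integer packing

In this chapter a clutter on $\{1,\dots,n\}$ is given by an *optimization oracle*. On input $w\in\mathbf Z_+^n$, the oracle returns a minimum weight member and a minimum weight cover. It breaks ties by using the weights $2^nw(v)+2^{v-1}$. One call can also decide whether a given set contains a member. For an ideal clutter, the ellipsoid method finds an optimum fractional packing with polynomially many calls.

We shall hide one member among exponentially many candidates. This device is familiar from matroid theory (Jensen and Korte [1982]), and Abdi, Cornuéjols, Guenin and Tunçel [2022] used it to show that testing idealness is hard. Here the additional requirement is that every resulting clutter has the MFMC property.

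Let $r=0$ and $m=2q$, where $q\ge2$. Divide $X$ into the *pairs* $\{x_{2i-1},x_{2i}\}$. For $p\in\{0,1\}^q$ let $T_p=\{x_{2i-p_i}:1\le i\le q\}$, and write $\bar p=\mathbf 1-p$. Call $p$ *even* or *odd* according to its number of ones. Let $\mathcal T$ consist of all the sets $T_p$. For a set $P$ of even vectors, let $\mathcal D_P$ consist of the pairs and the sets $T_p$ with $p\in P$.

**(3.1) Lemma.** *The clutters $\mathcal T$, $B(\mathcal T)$ and $\mathcal D_P$ have the MFMC property. So has $B(\mathcal D_{\{p\}})$ for every even $p$.*

**Proof.** The clutter $\mathcal T$ consists of the $s$–$t$-paths in a series of $q$ double edges, which settles $\mathcal T$ and $B(\mathcal T)$.

For $\mathcal D_P$, pack each pair as often as its lighter element allows. Let $T_a$ consist of a lighter element from each pair. Its weight equals the length of this packing, and it is a cover unless $\bar a\in P$. If $\bar a\in P$, let $\lambda$ be the least difference of weights within a pair, attained at the $i$-th pair. Add $\lambda$ copies of $T_{\bar a}$ to the packing, and change the $i$-th coordinate of $a$. The new $\bar a$ is odd, so the new $T_a$ is a cover, and its weight has grown by $\lambda$.

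The members of $B(\mathcal D_{\{p\}})$ are the sets $T_a$ that meet $T_p$. Suppose that $T_p$ and every pair have weight at least $k$. Arrange $k$ empty sets in a cycle. Put the elements $v\in T_p$, one after another, into the next $\min(k,w(v))$ sets of the cycle. Every set receives an element. Completing each set from the other elements of the pairs gives a $w$-packing of length $k$. ∎

**(3.2) Theorem.** *Let $q\ge3$ and $n=8q+2$. There is a family of clutters $\mathcal E$ on the same $n$ elements, each with $\tau(\mathcal E)=2$ and with both $\mathcal E$ and $B(\mathcal E)$ having the MFMC property, for which the following holds. Any randomized algorithm that finds two disjoint members with probability at least $1/2$, for each clutter of the family, makes at least $2^{q-3}$ calls of the optimization oracle in the worst case.*

**Proof.** Let $\mathcal E_\emptyset=\mathcal T*\mathcal D_\emptyset$. The family consists of the clutters $\mathcal E_p=\mathcal T*\mathcal D_{\{p\}}$ for even $p$. Since $T_{\bar p}\cap T_p=\emptyset$, Lemma (3.1) and Theorems (2.5) and (2.6) show that $\mathcal E_p$ has the required properties.

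Every proper superset of $T_p$ contains a pair. Hence $\mathcal E_p$ arises from $\mathcal E_\emptyset$ by adding the single member $M_p=(\chi_{T_p},\mathbf 1)$. By Theorem (2.5)(c), the only two disjoint members of $\mathcal E_p$ are $M_p$ and its complement.

We claim that

(1) for each $w$, there are at most two even vectors $p$ for which the oracle of $\mathcal E_p$ answers differently from that of $\mathcal E_\emptyset$.

Two distinct even vectors $p,p'$ differ in two coordinates $i,j$. Exchange the element of $T_p$ in the $j$-th pair with the element of $T_{p'}$ in the $i$-th pair. Each of the two resulting sets contains a pair. So there are members $M,M'$ of $\mathcal E_\emptyset$ with
$$\chi_{M_p}+\chi_{M_{p'}}=\chi_M+\chi_{M'}. \tag{2}$$
By (2), at most one $M_p$ is lighter, in the tie-breaking weights, than all members of $\mathcal E_\emptyset$. Also by (2), the optimum cover of $\mathcal E_\emptyset$ misses at most one $M_p$. If it meets $M_p$, it is also the optimum cover of $\mathcal E_p$. This proves (1).

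Suppose that the algorithm makes at most $N$ calls. Fix its random choices and run it on $\mathcal E_\emptyset$, allowing at most $N$ calls. By (1), its run on $\mathcal E_p$ is the same for all but $2N$ vectors $p$. The output of this run, if any, is correct for at most one $p$. Averaging over the $2^{q-1}$ even vectors gives $2N+1\ge2^{q-2}$, and hence $N\ge2^{q-3}$. ∎

## 4. Intractability of packing and of recognition

We now dispense with oracles, and assume that $\mathcal E$ is given by the list of its minimal covers. Finding two disjoint members then means colouring the elements with two colours so that no listed set is monochromatic.

Let $\varphi$ be a formula in conjunctive normal form, with non-empty clauses. By adding clauses $u\vee\neg u$ we may assume that each variable occurs with both signs. Let $X$ be the set of occurrences of variables in $\varphi$.

Let $\mathcal A_0$ consist of the sets containing exactly one occurrence from each clause. Let $\mathcal A_1$ contain, for each truth assignment, the set of occurrences that it makes false.

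Both are clutters of $s$–$t$-paths. The graph for $\mathcal A_0$ is a series of bundles of parallel edges, one bundle for each clause. The graph for $\mathcal A_1$ is a series of pairs of parallel paths, one pair for each variable; the two paths consist of its positive and its negative occurrences. So $\mathcal A_0$, $\mathcal A_1$ and their blockers have the MFMC property.

The minimal covers of $\mathcal A_0$ are the clauses, and those of $\mathcal A_1$ have two elements. By Lemma (2.1), the minimal covers of $\mathcal A_0*\mathcal A_1$ can therefore be listed in polynomial time. Finally, a member of $\mathcal A_1$ is disjoint from some member of $\mathcal A_0$ if and only if its truth assignment satisfies $\varphi$.

**(4.1) Theorem.** *Unless* P = NP, *there is no polynomial algorithm for the following task: given the minimal covers of a clutter $\mathcal E$ such that $\tau(\mathcal E)=2$ and both $\mathcal E$ and $B(\mathcal E)$ have the MFMC property, find two disjoint members of $\mathcal E$.*

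**Proof.** Run such an algorithm on $\mathcal A_0*\mathcal A_1$, stopping it at its time bound, and check the output. If $\varphi$ is satisfiable, the input is admissible by Theorems (2.5) and (2.6), so two disjoint members are found. If $\varphi$ is not satisfiable, there are none, by Theorem (2.5)(c). ∎

For these clutters, minimum weight covers can be read off the list, and minimum weight members are found by linear programming. By the second example of Chapter 1, even the integer packing problem for $B(\mathcal E)$ is polynomially solvable. So, unless P = NP, the passage from a class of clutters to its blockers in Theorem (4.1) of Grötschel, Lovász and Schrijver has no analogue for integer packings.

The proof shows more: two disjoint members yield a satisfying assignment. For instance, from any integer greater than $1$ one can construct a satisfiable formula whose satisfying assignments exhibit a prime factor. This gives an explicit class of clutters, all with the MFMC property, for which integer packing is at least as hard as factoring.

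**(4.2) Theorem.** *Given the minimal covers of a clutter $\mathcal E$, it is $\Pi_2^p$-complete to decide whether $\mathcal E$ has the MFMC property, and also whether it has the packing property. Both problems remain $\Pi_2^p$-hard for ideal clutters whose blocker has the MFMC property.*

**Proof.** (I) *Membership in $\Pi_2^p$.* Let $\mathcal E$ have $n$ elements. The packing property says that for every $w\in\{0,1,\infty\}^V$ with finite $\tau(\mathcal E,w)$, necessarily at most $n$, there is a $w$-packing of that length. This is a $\Pi_2^p$ statement, since $\tau$ can be computed, and a packing checked, from the list. The following is also such a statement:

(1) for all $k\le n$ and $w\in\{0,\dots,n\}^V$, if $\tau(\mathcal E,w)\ge k$ then $\nu(\mathcal E,w)\ge k$.

We show that (1) implies the MFMC property; the converse is clear. Condition (1) gives the packing property, so $\mathcal E$ is ideal. For any finite $w$, take an optimum fractional packing with at most $n$ non-zero coefficients, and subtract its integer part from $w$. What remains has a fractional packing of integer value $k<n$. Truncating the remaining weights at $n$ and applying (1) completes an integer packing of length $\tau(\mathcal E,w)$.

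(II) *Hardness.* It is $\Pi_2^p$-complete to decide whether every assignment to the variables $z_1,\dots,z_r$ of $\varphi$ extends to a satisfying assignment (Wrathall [1976]). Modify the graph of $\mathcal A_1$ as follows. Insert an edge $z_h$ into the path of negative occurrences of $z_h$, and an edge $\bar z_h$ into the path of positive occurrences. Leave $\mathcal A_0$ unchanged.

Condition (1) of Chapter 2 holds, and we still have two clutters of paths with polynomially many minimal covers. So $\mathcal E=\mathcal A_0*\mathcal A_1$ is ideal, $B(\mathcal E)$ has the MFMC property, and $B(\mathcal E)$ can be listed in polynomial time.

Some member of $\mathcal A_1$ inside $X\cup Z(z)$ is separated from a member of $\mathcal A_0$ if and only if $z$ extends to a satisfying assignment. If every $z$ extends, then $\mathcal E$ has the MFMC property by Theorem (2.5)(b), because the members of $\mathcal A_0$ lie in $X$. Otherwise $\mathcal E$ lacks even the packing property, by Theorem (2.5)(c). ∎

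## 5. Minimally non-packing clutters

A clutter is *minimally non-packing* if it does not pack but all its proper minors do. In this chapter $r=0$. Call the pair $\mathcal A_0,\mathcal A_1$ *critical* if every member of $\mathcal A_0$ meets every member of $\mathcal A_1$, and for each $i$ there are members with $A_0\cap A_1=\{x_i\}$.

**(5.1) Theorem.** *Let $\mathcal A_0,\mathcal A_1$ be a critical pair of clutters with the packing property. Then $\mathcal E=\mathcal A_0*\mathcal A_1$ is ideal and minimally non-packing. If $\mathcal A_0$ and $\mathcal A_1$ have the MFMC property, then so has every proper minor of $\mathcal E$.*

**Proof.** By Lehman's theorem and Theorem (2.5)(a), $\mathcal E$ is ideal. By Theorem (2.5)(c), it does not pack. Both remaining assertions follow from this claim:

(1) if $w$ takes the value $0$ or $\infty$ somewhere, and $\nu(\mathcal A_\varepsilon,w)=\tau(\mathcal A_\varepsilon,w)$ for $\varepsilon=0,1$, then $\nu(\mathcal E,w)=\tau(\mathcal E,w)$.

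Let $k$ be an integer with $1\le k\le\tau(\mathcal E,w)$, and take a scheme from Lemma (2.3). For type (A), Lemma (2.4) applies at once. So let the scheme have type (B), with $c\ge2$ constant rows.

Suppose that $c\le w(x_i)$ for some $i$. Assign to one row $\mathbf 0$ and one row $\mathbf 1$ two members meeting only in $x_i$, and assign arbitrary members to the other constant rows. By inequality (6) of Chapter 2, Lemma (2.4) applies.

Otherwise equality holds throughout that inequality, so that
$$w(x_i)=c-1,\qquad w(\bar x_i)=d_i+1\qquad(1\le i\le m). \tag{2}$$
Thus the $x$-literals have positive finite weights. The $y$-literals have positive weights, since both constants occur as rows. So some $y$-literal has infinite weight, say $y_j$, by symmetry.

If $j=0$ or $j=m$, replace a row $\mathbf 0$ by the row whose only $1$ is in place $j$. If $0<j<m$, replace a row $\mathbf 0$ and a row $\mathbf 1$ by the rows whose ones occupy the places $j,\dots,m$ and $0,\dots,j$. The new rows are crossing, $y_j$ is the only literal used more often, and each $d_i$ grows by at most $1$. By (2) we again have a scheme.

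This scheme has at most $c-1$ constant rows. By (2), any assignment of members now satisfies Lemma (2.4). ∎

Critical pairs are plentiful, and so we can determine which clutters occur inside the obstructions. The statement parallels the theorem of Mayhew, Newman and Whittle [2009] that every real-representable matroid is a minor of an excluded minor for real-representability.

**(5.2) Theorem.** *A clutter is a proper minor of an ideal minimally non-packing clutter if and only if it has the packing property. If it has $n$ elements, the larger clutter can be chosen with $O(n^2)$ elements.*

**Proof.** The "only if" part holds by definition. Let $\mathcal A$ have the packing property. We may assume that every element lies in a member. Otherwise add a new member consisting of the unused elements and one new element; this preserves the packing property, and deleting the new element gives back $\mathcal A$.

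Every element then lies in a minimal cover. Choose minimal covers $B_1,\dots,B_h$ whose union is the ground set, with $h\le n+1$, and let
$$X=\{(v,j):v\in B_j\}.$$
Let $\mathcal A_0$ arise from $\mathcal A$ by replacing each element $v$, in every member, by all its copies $(v,j)$. Let $\mathcal A_1$ consist of the disjoint sets $B_j\times\{j\}$.

For any weights on $X$, the values $\nu$ and $\tau$ of $\mathcal A_0$ equal those of $\mathcal A$, when each $v$ is given the least weight of its copies. So $\mathcal A_0$ has the packing property, and clearly so has $\mathcal A_1$. The pair is critical because the $B_j$ are minimal covers. Now apply Theorem (5.1), and note that $\mathcal A$ is a minor of $\mathcal A_0$, which is a proper minor of $\mathcal A_0*\mathcal A_1$. ∎

**(5.3) Corollary.** *If $n=8q+2$ with $q\ge2$ even, then there are at least $2^{2^{q-1}}/n!$ non-isomorphic ideal minimally non-packing clutters on $n$ elements.*

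**Proof.** Fix an odd vector $a\in\{0,1\}^q$; then $\bar a$ is odd too. For every set $P$ of even vectors, $T_a$ and $T_{\bar a}$ are minimal covers of $\mathcal D_P$ which partition $X$. By Lemma (3.1) and Theorem (5.1), $\mathcal D_P*\{T_a,T_{\bar a}\}$ is ideal and minimally non-packing. Different sets $P$ give different clutters on the same ground set. ∎

Seymour [1990] deduced from Lehman's theorem that a clutter which is not ideal can be proved so by polynomially many answers to questions of the form "does this set contain a member?". Nothing similar is true for packing.

**(5.4) Corollary.** *For every $q\ge2$ there is an ideal minimally non-packing clutter on $8q+2$ elements such that any set of fewer than $2^{q-2}$ answers of its optimization oracle is also consistent with a clutter having the MFMC property.*

**Proof.** The pair $\mathcal T,\mathcal D_\emptyset$ is critical, so the clutter $\mathcal E_\emptyset$ of Chapter 3 is ideal and minimally non-packing. By claim (1) of that chapter, the answers exclude fewer than $2^{q-1}$ of the clutters $\mathcal E_p$. ∎

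All the minimally non-packing clutters constructed here have $\tau=2$. Cornuéjols, Guenin and Margot [2000] conjectured that this holds for every ideal minimally non-packing clutter. Our results do not decide that conjecture, but they show that the clutters it describes are as varied as those with the packing property.

Finally, the half-integer part of the remark of Grötschel, Lovász and Schrijver is not settled here. For unit weights and $r=0$, a coupling has an obvious optimum half-integer packing. Take $(\mathbf 1,\mathbf 0)$, $(\mathbf 1,\mathbf 1)$, $(\mathbf 0,y)$ and $(\mathbf 0,\mathbf 1-y)$, where $y$ is crossing, each with coefficient $1/2$. We do not know whether polynomially many calls of the optimization oracle suffice to find an optimum half-integer packing in every clutter with the MFMC property.
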